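\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm,bm,enumerate}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theo}{Theorem}
\newtheorem{lemm}{Lemma}
\newcommand{\trace}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\bmb}[1]{\bar{\bm{#1}}}
\newcommand{\pfit}{\phi_k^{\rm fit}}
\newcommand{\ptrue}{\phi_k^{\rm true}}
\newcommand{\pcv}{\phi_k^{\rm cv}}

\title{A short proof of the asymptotic unbiasedness of cross-validation
in matching correlation analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Matching correlation analysis (MCA) transforms $N$ data vectors of dimension $P$ linearly so that
pairs with large matching weights are placed close together. When the weights are a random sample
from true weights, \citet{shimodaira} showed that cross-validation by resampling the weights
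estimates the true matching error without bias, up to higher-order terms. We give a short proof of
this theorem. Conditioning on the weights used for learning yields an exact identity between the
cross-validation, fitting and true errors, valid for any learning method. What remains is to bound
the effect of holding out a few weights, and the size of the fitting bias. Both bounds follow from
the smoothness of one eigenvector, and no coefficient of a perturbation expansion has to be
computed. The proof uses weaker assumptions, and it reduces the remainder from
$O(N^{-3/2}P^2+\gamma^3P^3)$, where $\gamma$ is the size of the regularization, to $O(N^{-2}P^2)$.
\end{abstract}

\noindent\emph{Keywords:} cross-validation, matching weight, link resampling, thinning,
spectral graph embedding, asymptotic theory.

\section{Introduction} \label{sec:intro}

Let $\bm{x}_1,\ldots,\bm{x}_N\in\mathbb{R}^P$ be fixed data vectors, forming the rows of
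$\bm{X}\in\mathbb{R}^{N\times P}$. Their associations are described by unknown true matching weights
$\bar w_{ij}=\bar w_{ji}\ge0$, each of which is observed with probability $\epsilon$. From the
observed weights, matching correlation analysis (MCA) learns a linear transformation under which
associated vectors are close. It is a regularized form of the graph embedding of \citet{yan}. The
quality of the transformation is measured by a weighted sum of squared distances, called the
matching error. This is the \emph{fitting error} if the observed weights are used in the sum, and the
\emph{true error} if the true weights are used. The \emph{cross-validation (cv) error} is obtained by
holding out each observed weight for testing with probability $\kappa$.

Theorem~1 of \citet{shimodaira} states that the cv error is asymptotically unbiased for the true
error. The proof there, which is the only one we know, expands the eigenvalues, the eigenvectors and
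the matching error to second order. The expansions are applied to three perturbations, coming from
regularization, sampling and resampling. This gives explicit formulas for the expected differences
of the fitting error from the other two errors, and the formulas turn out to agree up to the factor
$1-\epsilon$.

In this paper, we obtain the agreement without deriving either formula. Instead of conditioning on
the observed weights, we condition on the weights used for learning. The transformation is then
fixed, and the matching error is linear in the test weights. One conditional expectation gives an
exact identity, with the factor $1-\epsilon(1-\kappa)$ (Section~\ref{sec:identity}). Only two order
estimates are needed to pass from this identity to the theorem
(Sections~\ref{sec:smooth} and~\ref{sec:expected}).

The ingredients have well-known precedents. That cross-validation is exactly unbiased for the error
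of learning from a smaller sample goes back to \citet{luntz}. For Poisson observations, thinning
produces independent learning and test data; this is used by \citet{chen} for cross-validated
eigenvalues of graphs, and by \citet{oliveira} for the test error of an arbitrary algorithm. Our
identity is a Bernoulli counterpart of these results. The two parts are now dependent, and we work
with the conditional distribution of one given the other, as in the data fission of \citet{leiner}
and its application to networks by \citet{wang}. The eigenvector is handled by the classical contour
integral for a spectral projection \citep{kato}. Matrix concentration for sampled links in normalized
coordinates is familiar from graph sparsification \citep{spielman}. We keep the coordinates and much
of the notation of \citet{shimodaira}, but none of its lemmas is used. Apart from textbook facts, the
only result we quote is the matrix Bernstein inequality \citep{tropp}, and it serves only to discard
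rare degenerate samples.

\section{Matching correlation analysis} \label{sec:mca}

A \emph{weight matrix} is a symmetric $N\times N$ matrix $\bm{V}$ with nonnegative elements, and
$\bm{M}_V$ denotes the diagonal matrix of its row sums. We write $\|\cdot\|$ for the Euclidean norm
of a vector and the operator norm of a matrix. Fix symmetric regularization matrices
$\Delta\bm{G},\Delta\bm{H}\in\mathbb{R}^{P\times P}$. MCA applied to $\bm{V}$ solves
\begin{equation} \label{eq:mca}
 \bm{H}\bm{a}=\lambda\bm{G}\bm{a},\qquad
 \bm{G}=\bm{X}^T\bm{M}_V\bm{X}+\Delta\bm{G},\quad \bm{H}=\bm{X}^T\bm{V}\bm{X}+\Delta\bm{H}.
\end{equation}
Let $\bm{a}^k$ be an eigenvector for the $k$-th largest eigenvalue $\lambda_k$. The $k$-th component,
rescaled by its weighted variance, is
\[
 \bm{y}^k=(y_{1k},\ldots,y_{Nk})^T=(\bm{a}^{k\,T}\bm{X}^T\bm{M}_V\bm{X}\bm{a}^k)^{-1/2}\bm{X}\bm{a}^k.
\]
Its matching error on a second weight matrix $\bm{U}=(u_{ij})$ is
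\[
 \phi_k(\bm{V},\bm{U})=\frac12\sum_{i,j=1}^N u_{ij}(y_{ik}-y_{jk})^2
 =\bm{y}^{k\,T}(\bm{M}_U-\bm{U})\bm{y}^k,
\]
which is linear in $\bm{U}$.

The component is undefined for some $\bm{V}$, such as $\bm{V}=\bm{0}$, which is observed with
positive probability. Expectations therefore require a convention. Fix any constant $c\ge1$. We put
$\bm{y}^k=\bm{0}$ if $\bm{G}$ is not positive definite, if $\lambda_k$ is not simple, if the weighted
variance is zero, or if the formula above gives $\|\bm{y}^k\|>N^c$. Any other substitute determined
by $\bm{V}$ and of norm at most $N^c$ works equally well.

\section{The three matching errors} \label{sec:errors}

For $i\ge j$, let $z_{ij}=z_{ji}$ and $z^*_{ij}=z^*_{ji}$ be mutually independent Bernoulli variables
with success probabilities $\epsilon\in(0,1)$ and $\kappa\in(0,1)$, respectively. The true weight
matrix $\bmb{W}=(\bar w_{ij})$ is nonrandom. The observed weights $\bm{W}$, the test weights
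$\bm{W}^*$ and the rescaled learning weights $\bm{W}'$ have elements
\[
 w_{ij}=z_{ij}\bar w_{ij},\qquad w^*_{ij}=z^*_{ij}w_{ij},\qquad
 w'_{ij}=\frac{w_{ij}-w^*_{ij}}{1-\kappa}.
\]
Thus $E(\bm{W})=\epsilon\bmb{W}$ and $E(\bm{W}'\mid\bm{W})=\bm{W}$. The fitting, true and cv errors are
\[
 \pfit(\bm{V})=\phi_k(\bm{V},\bm{V}),\quad
 \ptrue(\bm{V})=\phi_k(\bm{V},\epsilon\bmb{W}),\quad
 \pcv(\bm{W})=E\{\phi_k(\bm{W}',\kappa^{-1}\bm{W}^*)\mid\bm{W}\}.
\]

\section{Asymptotic theory of the cv error} \label{sec:asymptotic}

\subsection{Main result} \label{sec:main}

Our assumptions involve nonrandom quantities only. Put $\bmb{M}=\bm{M}_{\bar W}$,
$\bmb{G}=\epsilon\bm{X}^T\bmb{M}\bm{X}$ and $\bmb{H}=\epsilon\bm{X}^T\bmb{W}\bm{X}$. We suppose that
$\bmb{G}$ is positive definite, and choose $\bmb{A}\in\mathbb{R}^{P\times P}$ with
\[
 \bmb{A}^T\bmb{G}\bmb{A}=\bm{I},\qquad
 \bmb{A}^T\bmb{H}\bmb{A}=\bmb{\Lambda}=\diag(\bar\lambda_1,\ldots,\bar\lambda_P),\qquad
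 \bar\lambda_1\ge\cdots\ge\bar\lambda_P.
\]
Let $\bmb{Y}=\bm{X}\bmb{A}=(\bmb{y}_1,\ldots,\bmb{y}_N)^T$. As $N\to\infty$, we assume the following.

\begin{enumerate}[({B}1)]
\item $P=o(N^{1/2})$, $\epsilon\le1/2$, $\kappa=O(N^{-1})$, and $\max_{i,j}\bar w_{ij}=O(1)$.
\item $\rho=\max_i\|\bmb{y}_i\|^2$ is $O(N^{-1}P)$.
\item The elements of $\bmb{g}=\bmb{A}^T\Delta\bm{G}\bmb{A}$ and
$\bmb{h}=\bmb{A}^T\Delta\bm{H}\bmb{A}$ are uniformly $O(N^{-1/2})$.
\item For some constant $\delta\in(0,1]$, $|\bar\lambda_j-\bar\lambda_k|\ge2\delta$ for all $j\ne k$.
\end{enumerate}

\begin{theo} \label{theo:main}
Under (B1)--(B4), we have $E(\pcv(\bm{W}))=O(1)$ and
\begin{gather}
 E(\pfit(\bm{W})-\ptrue(\bm{W}))=(1-\epsilon)\,E(\pfit(\bm{W})-\pcv(\bm{W}))+O(N^{-2}P^2),
 \label{eq:main}\\
 E(\pcv(\bm{W}))=E(\ptrue(\bm{W}))+O(\epsilon N^{-1}P+N^{-2}P^2). \label{eq:unbiased}
\end{gather}
\end{theo}

\begin{proof}
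Let $F$, $T$ and $C$ be the expectations of $\pfit(\bm{W})$, $\ptrue(\bm{W})$ and $\pcv(\bm{W})$, and
put $\epsilon'=\epsilon(1-\kappa)$. Lemma~\ref{lem:identity} and (\ref{eq:stable}) of
Lemma~\ref{lem:expected} give $(1-\epsilon')C=T-\epsilon'F+O(N^{-2}P^2)$, that is,
\[
 F-T=(1-\epsilon')(F-C)+O(N^{-2}P^2).
\]
By (\ref{eq:bias}) of Lemma~\ref{lem:expected}, $F-T=O(N^{-1}P)$, and hence $F-C=O(N^{-1}P)$.
Replacing $\epsilon'$ by $\epsilon$ therefore costs $\epsilon\kappa|F-C|=O(N^{-2}P)$, which proves
(\ref{eq:main}). Rearranged, (\ref{eq:main}) reads $C-T=-\epsilon(F-C)+O(N^{-2}P^2)$, which proves
(\ref{eq:unbiased}). Finally $C=O(1)$, because $T=O(1)$ by Lemma~\ref{lem:expected}.
\end{proof}

Section~\ref{sec:notes} checks that this contains the original theorem. The lemmas are stated in
Sections~\ref{sec:identity}--\ref{sec:expected} and proved in Appendix~\ref{sec:technical}.

\subsection{Notes on the assumptions} \label{sec:notes}

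Theorem~1 of \citet{shimodaira} asserts (\ref{eq:main}) and (\ref{eq:unbiased}) for $k\le J$, with
$J$ bounded, and with $N^{-2}P^2$ replaced by the larger quantity $N^{-3/2}P^2+\gamma^3P^3$. Its
assumptions, in which orders of matrices are elementwise, are these.
(A1)~$P=o(N^{1/2})$, $\epsilon=o(1)$, $\epsilon^{-1}=o(N)$, and $\kappa$ is of exact order $N^{-1}$.
(A2)~$\bmb{W}=O(1)$, with $O(\epsilon^{-1})$ nonzero elements per row.
(A3)~$\bm{X}=O(N^{-1/2})$.
(A4)~$\Delta\bm{G},\Delta\bm{H}=O(\gamma)$ with $\gamma=O(N^{-1/2})$.
(A5)~In each eigenproblem considered, with or without regularization and including that of
$\epsilon\bmb{W}$, the eigenvalues are distinct, $(\lambda_j-\lambda_k)^{-1}=O(1)$ for $k\le J$ and
$j\ne k$, and the matrix $\bm{A}$ of eigenvectors, normalized by $\bm{A}^T\bm{G}\bm{A}=\bm{I}$, has
full rank and is $O(P^{-1})$.

These imply ours for large $N$. Positive definiteness of $\bmb{G}$, (B1) and (B4) are immediate. From
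$\bmb{A}=O(P^{-1})$, the elements of $\bmb{Y}$ are $O(N^{-1/2})$ and those of $\bmb{g},\bmb{h}$ are
$O(\gamma)$, giving (B2) and (B3). Moreover, the convention of Section~\ref{sec:mca} is not invoked
for any $\bm{V}$ satisfying (A5). Indeed, $\bm{y}^k$ is then well defined and equals
$\bm{X}\bm{A}\bm{u}$, where $\bm{A}$ is the unregularized solution for $\bm{V}$ and $\|\bm{u}\|=1$, so
that $\|\bm{y}^k\|=O(P^{1/2})$. Hence Theorem~\ref{theo:main} contains the original theorem.

There is a reason for placing the bounds on $\bmb{Y}$, $\bmb{g}$ and $\bmb{h}$ rather than on
$\bmb{A}$. Read literally, (A2), (A3) and (A5) force $P$ to be bounded, since
$P^2\le\trace(\bmb{G})\trace(\bmb{G}^{-1})=O(P)\trace(\bmb{A}\bmb{A}^T)=O(P)$. Our assumptions admit
the growth of $P$ intended in (A1). For example, divide the indices into $P$ groups of equal size,
and let $\bm{x}_i$ be $(P/N)^{1/2}$ times the indicator vector of the group of $i$. Take
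$\epsilon=P/N$, $\Delta\bm{G}=\gamma\bm{I}$, $\Delta\bm{H}=\bm{0}$, and $\bar w_{ij}=p_{ab}$ for $i$ in
group $a$ and $j$ in group $b$, where $(p_{ab})$ is a symmetric stochastic matrix. Then
$\bmb{G}=\bm{I}$, $\bmb{H}=(p_{ab})$, $\rho=P/N$ and $\bmb{g}=\gamma\bm{I}$, and (B4) only asks that
the $k$-th eigenvalue of $(p_{ab})$ stay away from the others.

\subsection{An exact identity for the cv error} \label{sec:identity}

The first lemma explains the form of (\ref{eq:main}). It needs none of (B1)--(B4), and it holds for
any rule that computes $\bm{y}^k$ from the learning weights.

\begin{lemm} \label{lem:identity}
With $\epsilon'=\epsilon(1-\kappa)$,
\[
 (1-\epsilon')\,E(\pcv(\bm{W}))=E(\ptrue(\bm{W}'))-\epsilon'\,E(\pfit(\bm{W}')).
\]
\end{lemm}

\subsection{Smoothness of the matching errors} \label{sec:smooth}

The deviation of a weight matrix $\bm{V}$ from $\epsilon\bmb{W}$ enters MCA only through the pair
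\[
 \theta(\bm{V})=(\bm{g},\bm{h})
 =(\bmb{Y}^T\bm{M}_V\bmb{Y}-\bm{I},\ \bmb{Y}^T\bm{V}\bmb{Y}-\bmb{\Lambda}).
\]
This is an affine function of $\bm{V}$ which vanishes at $\epsilon\bmb{W}$. We put
$\|\theta\|=\max(\|\bm{g}\|,\|\bm{h}\|)$, and denote by $\bm{e}$ the $k$-th coordinate vector of
$\mathbb{R}^P$. The next lemma is deterministic, and its constants do not depend on $P$.

\begin{lemm} \label{lem:smooth}
Assume (B1)--(B4), and let $f$ be $\pfit$ or $\ptrue$. There is a constant $r>0$ such that, for large
$N$, the following holds uniformly over weight matrices with $\|\theta(\bm{V})\|\le r$ and
$\|\theta(\bm{V}')\|\le r$. We have $f(\bm{V})=O(1)$ and
\begin{equation} \label{eq:taylor}
 f(\bm{V}')=f(\bm{V})+L_V(\theta(\bm{V}')-\theta(\bm{V}))+O(\|\theta(\bm{V}')-\theta(\bm{V})\|^2),
\end{equation}
where $L_V$ is a linear functional of norm $O(1)$ not depending on $\bm{V}'$. Also, with
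$(\bm{g},\bm{h})=\theta(\bm{V})$,
\begin{equation} \label{eq:gap}
 \pfit(\bm{V})-\ptrue(\bm{V})=g_{kk}-h_{kk}+O(\|\bm{g}\bm{e}\|^2+\|\bm{h}\bm{e}\|^2+N^{-1}P).
\end{equation}
\end{lemm}

\subsection{Expected fitting and true errors} \label{sec:expected}

For $\bm{V}=\bm{W}$ and $\bm{V}'=\bm{W}'$, the linear terms in (\ref{eq:taylor}) and (\ref{eq:gap})
have mean zero. A single variance bound controls both remainders, and leads to the two estimates
used in the proof of Theorem~\ref{theo:main}.

\begin{lemm} \label{lem:expected}
Assume (B1)--(B4), and let $f$ be $\pfit$ or $\ptrue$. Then $E(f(\bm{W}))=O(1)$ and
\begin{gather}
 E(f(\bm{W}'))=E(f(\bm{W}))+O(N^{-2}P^2), \label{eq:stable}\\
 E(\pfit(\bm{W})-\ptrue(\bm{W}))=O(N^{-1}P). \label{eq:bias}
\end{gather}
\end{lemm}

\appendix

\section{Technical details} \label{sec:technical}

\subsection{Proof of Lemma~\ref{lem:identity}}

Independently of the others, a link with $\bar w_{ij}>0$ is used for learning with probability
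$\epsilon'$, is used for testing with probability $\epsilon\kappa$, and is otherwise unobserved. If
$w'_{ij}=0$, its conditional probability of being used for testing is $\epsilon\kappa/(1-\epsilon')$.
If $w'_{ij}\ne0$, then $w^*_{ij}=0$ and $\epsilon'w'_{ij}=\epsilon\bar w_{ij}$. Both cases, as well as
the case $\bar w_{ij}=0$, are covered by
\[
 (1-\epsilon')\,E(\kappa^{-1}\bm{W}^*\mid\bm{W}')=\epsilon\bmb{W}-\epsilon'\bm{W}'.
\]
Apply the linear function $\phi_k(\bm{W}',\cdot)$ to both sides and take expectations. \qed

\subsection{Proof of Lemma~\ref{lem:smooth}}

The substitution $\bm{a}=\bmb{A}\bm{v}$ turns (\ref{eq:mca}) into
\begin{equation} \label{eq:pencil}
 (\bmb{\Lambda}+\bm{h}+\bmb{h})\bm{v}=\lambda(\bm{I}+\bm{g}+\bmb{g})\bm{v}.
\end{equation}
Unless the convention of Section~\ref{sec:mca} applies, any eigenvector $\bm{v}$ for $\lambda_k$
gives $\bm{y}^k=\pm q^{-1/2}\bmb{Y}\bm{v}$ with $q=\bm{v}^T(\bm{I}+\bm{g})\bm{v}$, and so
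\begin{equation} \label{eq:ratios}
 \ptrue(\bm{V})=\frac{\bm{v}^T(\bm{I}-\bmb{\Lambda})\bm{v}}{q},\qquad
 \pfit(\bm{V})-\ptrue(\bm{V})=\frac{\bm{v}^T(\bm{g}-\bm{h})\bm{v}}{q}.
\end{equation}
Note that $\|\bmb{\Lambda}\|\le1$, because $\bmb{M}\pm\bmb{W}$ are positive semidefinite.

First, we define a candidate for $\bm{v}$ that is holomorphic in $\theta$. Put $r=\delta/100$. By (B1)
and (B3), $\|\bmb{g}\|$ and $\|\bmb{h}\|$ are $O(N^{-1/2}P)=o(1)$, so they are at most $r$ for large
$N$. Let $\theta=(\bm{g},\bm{h})$ be any pair of complex $P\times P$ matrices with $\|\theta\|<2r$. On
the circle $\Gamma=\{z:|z-\bar\lambda_k|=\delta\}$, put
\[
 \bm{Q}(z)=z(\bm{g}+\bmb{g})-(\bm{h}+\bmb{h}),\qquad
 \bm{R}(z)=(z\bm{I}-\bmb{\Lambda}+\bm{Q}(z))^{-1}.
\]
There $|z|\le2$, so $\|\bm{Q}(z)\|\le9r=0.09\delta$, while
$\|(z\bm{I}-\bmb{\Lambda})^{-1}\|=\delta^{-1}$ by (B4). Hence $\bm{R}(z)$ exists and has norm at most
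$(0.91\delta)^{-1}$, and
\[
 \bm{v}=\frac{1}{2\pi i}\oint_\Gamma\bm{R}(z)\bm{e}\,dz
\]
is holomorphic in $\theta$. Since $\bm{R}(z)^{-1}\bm{e}=(z-\bar\lambda_k)\bm{e}+\bm{Q}(z)\bm{e}$, the
integrand equals $(\bm{e}-\bm{R}(z)\bm{Q}(z)\bm{e})/(z-\bar\lambda_k)$. Therefore
\begin{equation} \label{eq:close}
 \|\bm{v}-\bm{e}\|\le\max_{z\in\Gamma}\|\bm{R}(z)\bm{Q}(z)\bm{e}\|\le0.1.
\end{equation}
With $\|\bm{g}\|\le0.02$, this gives $|q-1|\le1/4$, where transposes are taken without conjugation.
The right-hand sides in (\ref{eq:ratios}) are thus holomorphic on $\|\theta\|<2r$, and bounded there
by an absolute constant.

Next, we check that $\bm{v}$ is the required eigenvector when $\theta=\theta(\bm{V})$. The matrix
$\bm{I}+\bm{g}+\bmb{g}$ is positive definite. If $\bm{v}_1,\ldots,\bm{v}_P$ are eigenvectors of
(\ref{eq:pencil}) orthonormal with respect to it, then
$\bm{R}(z)=\sum_j\bm{v}_j\bm{v}_j^T/(z-\lambda_j)$. Multiply $\bm{g}+\bmb{g}$ and $\bm{h}+\bmb{h}$ by
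$t\in[0,1]$. The ordered eigenvalues are continuous in $t$, and never meet $\Gamma$ because the bound
on $\bm{Q}(z)$ persists. So at $t=1$, as at $t=0$, only the $k$-th lies inside $\Gamma$. Thus
$\lambda_k$ is simple and $\bm{v}=(\bm{v}_k^T\bm{e})\bm{v}_k$, which is nonzero by (\ref{eq:close}).
Also $\|q^{-1/2}\bmb{Y}\bm{v}\|\le2(N\rho)^{1/2}=O(P^{1/2})$. The convention therefore does not apply
for large $N$, and (\ref{eq:ratios}) holds.

We may now regard $f$ as a bounded holomorphic function of $\theta$. If $\|\theta\|\le r$ and
$\|\xi\|=1$, Cauchy's estimates for $t\mapsto f(\theta+t\xi)$ on the disc $|t|<r$ show that its first
and second derivatives at $t=0$ are $O(1)$. Taylor's theorem on the segment from $\theta(\bm{V})$ to
$\theta(\bm{V}')$ gives (\ref{eq:taylor}), with $L_V$ the derivative of $f$ at $\theta(\bm{V})$.

Finally, put $\bm{d}=\bm{v}-\bm{e}$ and $s=\|\bm{g}\bm{e}\|+\|\bm{h}\bm{e}\|+(P/N)^{1/2}$. By (B3),
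$\|\bmb{g}\bm{e}\|$ and $\|\bmb{h}\bm{e}\|$ are $O((P/N)^{1/2})$. The first inequality in
(\ref{eq:close}) then gives $\|\bm{d}\|=O(s)$. Hence $q^{-1}=1+O(s)$ and
\[
 \bm{v}^T(\bm{g}-\bm{h})\bm{v}
 =g_{kk}-h_{kk}+2\bm{d}^T(\bm{g}-\bm{h})\bm{e}+\bm{d}^T(\bm{g}-\bm{h})\bm{d}
 =g_{kk}-h_{kk}+O(s^2).
\]
Since $g_{kk}-h_{kk}=O(s)$, division by $q$ yields (\ref{eq:gap}). \qed

\subsection{Proof of Lemma~\ref{lem:expected}}

First, we bound the variances. For $l>m$, put
\[
 \bm{G}_{lm}=\bmb{y}_l\bmb{y}_l^T+\bmb{y}_m\bmb{y}_m^T,\qquad
 \bm{H}_{lm}=\bmb{y}_l\bmb{y}_m^T+\bmb{y}_m\bmb{y}_l^T,
\]
and put $\bm{G}_{ll}=\bm{H}_{ll}=\bmb{y}_l\bmb{y}_l^T$. For $\bm{V}=(v_{lm})$, we then have
\[
 \theta(\bm{V})=\sum_{l\ge m}(v_{lm}-\epsilon\bar w_{lm})(\bm{G}_{lm},\bm{H}_{lm}),\qquad
 \sum_{l\ge m}\epsilon\bar w_{lm}\bm{G}_{lm}=\bm{I}.
\]
Let $\bm{B}_{lm}$ stand for either $\bm{G}_{lm}$ or $\bm{H}_{lm}$. Since $\|\bmb{y}_l\|^2\le\rho$, we
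have $\|\bm{B}_{lm}\|\le2\rho$ and $\|\bm{B}_{lm}\bm{u}\|^2\le2\rho\,\bm{u}^T\bm{G}_{lm}\bm{u}$ for all
$\bm{u}\in\mathbb{R}^P$. Consequently, if $d_{lm}$, $l\ge m$, are independent with mean zero and
$E(d_{lm}^2)\le\tau\epsilon\bar w_{lm}$, then
\begin{equation} \label{eq:variance}
 E\Bigl\{\Bigl(\sum_{l\ge m}d_{lm}\bm{B}_{lm}\Bigr)^2\Bigr\}
 =\sum_{l\ge m}E(d_{lm}^2)\bm{B}_{lm}^2\preceq2\rho\tau\bm{I}
\end{equation}
in the semidefinite order. The elements of $\bm{W}-\epsilon\bmb{W}$ and of $\bm{W}'-\epsilon\bmb{W}$
have variance at most $\epsilon\bar w_{lm}^2/(1-\kappa)$, so (\ref{eq:variance}) applies to them with
$\tau=O(1)$. Those of $\bm{W}'-\bm{W}$ have variance $\kappa\epsilon\bar w_{lm}^2/(1-\kappa)$, so it
applies to them with $\tau=O(N^{-1})$. Write $\theta=(\bm{g},\bm{h})=\theta(\bm{W})$ and
$\theta'=\theta(\bm{W}')$. Taking the $(k,k)$ element and the trace of (\ref{eq:variance}),
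respectively, we get
\begin{equation} \label{eq:moments}
 E(\|\bm{g}\bm{e}\|^2+\|\bm{h}\bm{e}\|^2)=O(N^{-1}P),\qquad E(\|\theta'-\theta\|^2)=O(N^{-2}P^2).
\end{equation}

Next, let $\Omega$ be the event that $\|\theta\|\le r$ and $\|\theta'\|\le r$. We use the matrix
Bernstein inequality \citep[Theorem~1.4, applied with both signs]{tropp}: if $\bm{Z}_i$ are finitely
many independent symmetric $P\times P$ random matrices with mean zero and $\|\bm{Z}_i\|\le b$, and
$\sigma^2=\|\sum_iE(\bm{Z}_i^2)\|$, then
\[
 \Pr\Bigl(\Bigl\|\sum_i\bm{Z}_i\Bigr\|\ge r\Bigr)\le2P\exp\Bigl(-\frac{r^2/2}{\sigma^2+br/3}\Bigr).
\]
For each of the four matrices in $\theta$ and $\theta'$, both $b$ and $\sigma^2$ are $O(N^{-1}P)$.
Hence $\Pr(\Omega^c)\le8P\exp(-c_1N/P)$ for a constant $c_1>0$, and by (B1) this decays faster than
any power of $N$.

Finally, consider the remainders
\[
 \eta_1=f(\bm{W}')-f(\bm{W})-L_W(\theta'-\theta),\qquad
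 \eta_2=\pfit(\bm{W})-\ptrue(\bm{W})-(g_{kk}-h_{kk}),
\]
where we set $L_W=0$ if $\|\theta\|>r$. Since $\|\bm{y}^k\|\le N^c$ and all weights are $O(1)$, the
variables $\eta_1$, $\eta_2$ and $f(\bm{W})$ are always bounded by a fixed power of $N$. So $\Omega^c$
contributes $O(N^{-2})$ to their expectations. On $\Omega$, Lemma~\ref{lem:smooth} applies. Together
with (\ref{eq:moments}), it gives
\[
 E(f(\bm{W}))=O(1),\qquad E|\eta_1|=O(N^{-2}P^2),\qquad E|\eta_2|=O(N^{-1}P).
\]
The term $L_W(\theta'-\theta)$ has mean zero, because $L_W$ is determined by $\bm{W}$ and
$E(\theta'\mid\bm{W})=\theta$. The term $g_{kk}-h_{kk}$ has mean zero, because $E(\theta)=0$. This
proves (\ref{eq:stable}) and (\ref{eq:bias}). \qed

\end{document}
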